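# Forecasting Distributions from a Single Trajectory: Sharp Koopman–Wasserstein Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the future law of a Markov process can be forecast in the 2-Wasserstein distance from one trajectory of length $M$. Wang and Araki (2025) state a mean-squared risk of order $M^{-1/2}$ at a fixed horizon for Dynamic Probability Density Decomposition (DPDD), and describe this rate as minimax optimal. For periodic elliptic diffusions with the smoothness they assume, and a square-integrable initial density, we show that the minimax risk has order $M^{-1}$ in dimension one, $M^{-1}\log M$ in dimension two, and $M^{-6/(d+4)}$ in dimension $d\ge3$. A closed-form variant of DPDD attains these rates at all horizons simultaneously. Our main theorem treats smooth positive Markov kernels on a convex body. It identifies the minimax risk, up to constants, for every initial distribution, including singular ones. The optimal forecast uses importance weights that depend only on the past of the trajectory.

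## 1 Introduction

Many forecasting problems concern a population rather than an individual. One knows the present distribution of prices, physiological measurements or molecular configurations, and wants the distribution some steps ahead. When individuals follow a common Markov dynamics, their law evolves linearly under the adjoint of the Koopman operator, which can be learned from one long trajectory. The 2-Wasserstein distance $W_2$ is a natural loss, because it records how far the misplaced mass must travel.

Diffusion forecasting (Berry et al., 2015) and DPDD (Zhao and Jiang, 2023) follow this approach, the latter through Extended Dynamic Mode Decomposition (EDMD; Williams et al., 2015). Wang and Araki (2025) brought DPDD into Wasserstein geometry. They consider diffusions with Lipschitz coefficients and a compactly supported $C^2$ stationary density. The prediction part of their main theorem states that $\mathbb E\,W_2^2=O(M^{-1/2})$ at each fixed horizon $h$.

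Related guarantees concern other losses or other targets. Gobet et al. (2004), Löffler and Picard (2021) and Nickl (2024) analyze Galerkin estimators of transition operators. Inzerilli et al. (2023) bound the forecast error uniformly in time, in maximum mean discrepancy, for square-integrable initial densities. Xu and Ishikawa (2026) prove a local $W_2$ stability bound for a sampler built from estimated eigenpairs. Wasserstein minimax rates have been studied for a density observed through independent draws (Niles-Weed and Berthet, 2022), for the invariant law of a continuously observed diffusion (Divol et al., 2024), and for conditional laws (Park et al., 2026; Tamano and Imaizumi, 2026). To our knowledge, the minimax $W_2$ risk of forecasting from a trajectory has not been determined.

The bound of Wang and Araki leaves three questions open. First, no lower bound accompanies the claim of optimality. Second, the proof in their Appendix D gives $O(M^{-1/2})+O(e^{-\eta h})$, and the second term, caused by retaining a fixed number of modes, does not vanish as $M$ grows. Third, the bound does not show how the difficulty depends on the initial distribution.

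We answer all three for processes whose transition density is bounded above and below, as it is for elliptic diffusions on the torus.

1. With their smoothness assumptions and a square-integrable initial density, the minimax risk is $M^{-1}$, $M^{-1}\log M$ or $M^{-6/(d+4)}$, according as $d=1$, $d=2$ or $d\ge3$. This is polynomially faster than $M^{-1/2}$ for $d\le7$. For $d\ge9$, no method attains $M^{-1/2}$.
2. Our upper bounds have no leftover truncation term, and the supremum over all horizons is inside the expectation.
3. For smooth Markov kernels, one formula gives the minimax risk for every initial distribution, with no logarithmic gap. For diffusions, the rate changes when the dimension of the initial distribution crosses two.

The upper bounds require neither reversibility, separated eigenvalues, nor a stationary start. We do not revisit the spectral part of their theorem, and our proofs do not use it.

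Three ideas are borrowed. The reduction of $W_2$ to a negative Sobolev norm follows Peyre (2018) and Niles-Weed and Berthet (2022). Our rate is assembled from the modulus of continuity of a linear functional, in the sense of Donoho and Liu (1991). Our recursion for the weights adapts the decorrelation method of Deshpande et al. (2018), and is closely related to reverse experience replay (Jain et al., 2021).

Section 2 sets out the geometry and the assumptions. Section 3 defines the forecasts and states the main theorem. Section 4 applies it to diffusions, and Section 5 discusses limitations. Full proofs are in the appendices.

## 2 Preliminaries

This section introduces the loss, the dynamics and the dictionary.

### 2.1 The 2-Wasserstein Space

Let $S\subset\mathbb R^d$ be compact and convex, scaled to have volume one. We identify densities with measures. We write $\langle\mu,f\rangle=\int f\,d\mu$, $\|\mu\|_1$ for the total variation norm, and $\|\cdot\|_2$ for the Lebesgue $L^2(S)$ norm. The quantity $W_2^2(\mu,\mu')$ is the least value of $\mathbb E|X-Y|^2$ over couplings of $X\sim\mu$ and $Y\sim\mu'$.

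We use two known inequalities for probability densities $\mu,\mu'$ on $S$ and smooth test functions $f$. If $\mu\ge c$ on $S$, then (Peyre, 2018)

$$W_2(\mu,\mu')\le 2c^{-1/2}\sup\{\langle\mu-\mu',f\rangle:\|\nabla f\|_2\le1\}.\tag{1}$$

If $\mu,\mu'\le1/c$, then (Loeper, 2006)

$$|\langle\mu-\mu',f\rangle|\le c^{-1/2}\|\nabla f\|_2\,W_2(\mu,\mu').\tag{2}$$

### 2.2 Stochastic Dynamics and the Koopman Operator

We observe a trajectory $z_0,\dots,z_M$, $M\ge2$, of a Markov chain on $S$ with unknown transition density $p(x,y)$. The Koopman operator and its adjoint are

$$Kf(x)=\int p(x,y)f(y)\,dy,\qquad T\mu(y)=\int p(x,y)\,\mu(dx).$$

Given a probability measure $\nu$, the present state of the population, the goal is to forecast $p_h=T^h\nu$ for $h\ge1$. All upper bounds hold for any law of $z_0$. Minimax risks and lower bounds refer to a stationary trajectory.

### 2.3 Dictionary and Assumptions

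A convex body is a bi-Lipschitz image of the unit cube. We fix such a map, the identity if $S$ is the cube. The *cells of level $l$* are the images of the dyadic cubes of side $2^{-l}$.

Fix smoothness indices $s$ and $\beta$ with

$$s>0,\qquad \beta>\max\{1,d\alpha\},\qquad\text{where }\ \alpha=\frac{s+1}{2s+d}.\tag{3}$$

The condition on $\beta$ holds whenever $\beta\ge s+1$. Fix also an integer $m\ge\max\{s,\beta\}$. Let $V_l$ consist of the functions that are polynomials of degree at most $m$ on each cell of level $l$.

Let $\Pi_l$ be the $L^2$ projection onto $V_l$, extended to measures through its kernel. Put $\Pi_{-1}=0$ and $D_l=\Pi_l-\Pi_{l-1}$. The space $C^\beta$ consists of functions with $k=\lceil\beta\rceil-1$ derivatives, the last being $(\beta-k)$-Hölder. Its norm satisfies $\|f\|_\infty\le\|f\|_{C^\beta}$ and $\|1\|_{C^\beta}=1$.

For fixed $c\in(0,1/2]$ and $B\ge2$, let $\mathcal K(s,\beta)$ be the class of transition densities with the following properties.

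**(H1) Non-degeneracy.** $c\le p(x,y)\le1/c$.

**(H2) Smoothness.** $\|K(\mathrm{Id}-\Pi_{l-1})f\|_{C^\beta}\le B2^{-ls}\|f\|_2$ for all $l\ge0$ and $f\in L^2$.

Condition (H2) says that $p$ has $\beta$ derivatives in $x$ and, jointly, $s$ square-integrable derivatives in $y$, in the Besov sense. Section 4 shows that elliptic diffusions satisfy both conditions.

Our working norm is

$$\|u\|_-^2=\sum_{l\ge0}4^{-l}\|D_lu\|_2^2.\tag{4}$$

The probability densities bounded by $1/c$ form a convex set that is compact in this inner-product norm. Let $\mathsf P$ be the nearest-point projection onto it. Under (H1) we have $c\le p_h\le1/c$ for $h\ge1$, so $\|\mathsf Pu-p_h\|_-\le\|u-p_h\|_-$.

## 3 Model

We define two forecasts. The first keeps the closed form of DPDD and is optimal for square-integrable initial densities. The second is optimal for every initial distribution. For a sample size $n$, both use

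$$t_l(n)=\frac{2^{l(s+d/2)}}{\sqrt n},\qquad L(n)=\max\{l:t_l(n)\le1\},\qquad j(n)=\min\{j:2^{-j\beta}\le n^{-\alpha}\}.\tag{5}$$

Here $j$ is the resolution of the input and $L$ that of the output.

### 3.1 Modal Forecast

Take $n=M-1$, and let $\Psi=(\psi_1,\dots,\psi_J)^\top$ be an orthonormal basis of $V_j$. Form the EDMD matrices

$$G=\frac1n\sum_{k=1}^n\Psi(z_k)\Psi(z_k)^\top,\qquad A=\frac1n\sum_{k=1}^n\Psi(z_{k+1})\Psi(z_k)^\top,$$

and regard them as operators on $V_j$. With $\dagger$ denoting the pseudoinverse, the *modal forecast* is

$$\widehat K=\Pi_LAG^\dagger\Pi_j,\qquad \widehat p_h^{\,\rm mod}=\mathsf P\,\widehat K^h\nu.\tag{6}$$

When $\widehat K$ is diagonalizable, $\widehat K^h\nu$ is a sum of modes multiplied by the $h$-th powers of their eigenvalues, as in DPDD. Unlike the version of Wang and Araki, it weights all transitions equally, retains every mode of a growing dictionary, and needs no separate estimate of the stationary density.

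### 3.2 Weighted EDMD with Predictable Weights

The forecast (6) represents a measure by a weighted sum $\sum w_k\delta_{z_k}$ and then moves each weight from $z_k$ to $z_{k+1}$. Its weights depend on the whole trajectory through $G^\dagger$. We now construct weights for which $w_k$ depends only on $z_0,\dots,z_k$.

Consider a block $z_0,\dots,z_{n+1}$. Fix $\theta\ge2$ with $\theta(1-d\alpha/\beta)\ge2\alpha$. Let $C_0$ satisfy $\|\Pi_l\delta_x\|_2^2\le C_02^{ld}$ for all $l,x$, and put $n_0=\lceil\theta C_02^{jd}/c\rceil$. For $g\in V_j$, set $r_0=g$ and, for $k=1,\dots,n$,

$$\eta_k=\frac{\theta}{c(n-k+n_0)},\qquad w_k(g)=\eta_k\,r_{k-1}(z_k),\qquad r_k=r_{k-1}-w_k(g)\,\Pi_j\delta_{z_k}.\tag{7}$$

The residual $r_k$ is the part of $g$ that has not yet been represented. The step sizes increase along the block, which makes $r_n$ negligible without a logarithmic cost in variance.

For a finite signed measure $\mu$, put $\|\mu\|_*=\sup\{\langle\mu,f\rangle:\|f\|_{C^\beta}\le1\}$. For each output level $l\le L$, let $g_l$ be the minimizer of least $L^2$ norm of

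$$g\longmapsto\|\mu-g\|_*+t_l(n)\|g\|_2+2^{-j\beta}\|g\|_1,\qquad g\in V_j.\tag{8}$$

Thus the input is smoothed more heavily for finer output levels. The one-step estimator is

$$\widehat T_n\mu=\sum_{l=0}^LD_l\sum_{k=1}^nw_k(g_l)\,\delta_{z_{k+1}}+\text{constant},\tag{9}$$

where the constant makes the total mass equal to $\mu(S)$.

For longer horizons we propagate the increments $p_h-p_{h-1}$. They decay geometrically, so later steps need less data. Put $H=\lceil c^{-1}\log M\rceil$ and $n_i=\lfloor M/(4i^2)\rfloor$. Cut the trajectory into consecutive blocks of $n_i+1$ transitions, $i=1,\dots,H$, and let $\widehat T^{(i)}$ be (9) computed on block $i$. The *sequential forecast* is

$$\begin{gathered}\widehat u_1=\mathsf P\widehat T^{(1)}\nu,\qquad \widehat u_2=\widehat T^{(2)}\widehat u_1-\widehat u_1,\qquad \widehat u_i=\widehat T^{(i)}\widehat u_{i-1}\quad(i\ge3),\\ \widehat p_h^{\,\rm seq}=\mathsf P\big(\widehat u_1+\dots+\widehat u_{\min(h,H)}\big).\end{gathered}\tag{10}$$

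For the finitely many $M$ at which the blocks do not fit or $n_H=0$, we return the uniform density.

### 3.3 Wasserstein Error Bound

Define

$$\rho_M=\sum_{l\ge0}4^{-l(s+1)}\min\{1,t_l(M)^2\}\asymp\begin{cases}M^{-1},&d=1,\\ M^{-1}\log M,&d=2,\\ M^{-2(s+1)/(2s+d)},&d\ge3.\end{cases}\tag{11}$$

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $S,s,\beta,c,B$ and the fixed choices above.

**Theorem 1 (Risk of the modal forecast).** *Let $s>1$ and $d(s+1)/(s+d-1)<\beta\le s+1$. For every $p\in\mathcal K(s,\beta)$ and every probability density $\nu\in L^2$,*

$$\mathbb E\sup_{h\ge1}W_2^2\big(p_h,\widehat p_h^{\,\rm mod}\big)\lesssim\|\nu\|_2^2\,\rho_M.$$

The proof is in Appendix C.1. The exponent is the one for estimating a single $s$-smooth density from $M$ direct draws. Here it is attained for the entire future of the population, although the trajectory is not sampled from any $p_h$.

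### 3.4 Main Theorem

For a finite signed measure $\mu$ and a probability measure $\nu$, define

$$\omega_\mu(t)=\sup\big\{\langle\mu,f\rangle:\|f\|_{C^\beta}\le1,\ \|f\|_2\le t\big\},\qquad R_M(\nu)=\sum_{l\ge0}4^{-l(s+1)}\,\omega_\nu\big(t_l(M)\big)^2.\tag{12}$$

**Theorem 2 (Minimax forecast risk for every initial distribution).** *Assume (3), and let $\nu$ be any probability measure on $S$. The following hold with constants independent of $\nu$.*

1. *(Minimax risk)*
$$\inf_{(\widehat p_h)}\ \sup_{p\in\mathcal K(s,\beta)}\mathbb E\sup_{h\ge1}W_2^2(p_h,\widehat p_h)\asymp R_M(\nu).$$
*The infimum is over all forecasts based on $\nu$ and the trajectory. The sequential forecast attains the upper bound, and the lower bound holds already at $h=1$.*

2. *(Sampled initial distribution) Suppose $\nu$ is known only through $N$ independent draws, independent of the trajectory. The sequential forecast started from their empirical measure satisfies*
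$$\sup_{p\in\mathcal K(s,\beta)}\mathbb E\sup_{h\ge1}W_2^2\big(p_h,\widehat p_h^{\,\rm seq}\big)\lesssim R_M(\nu)+N^{-1}.$$

*Proof sketch.* (a) With the weights (7), the stochastic error at each level is a martingale. (b) Its size and the bias are bounded by the objective (8), whose minimum is controlled by $\omega_\nu$ through convex duality. (c) The errors in the increments are summable over all horizons. (d) Perturbing the kernel by the extremal functions in (12), at all levels together, gives the lower bound. The full proof is in Appendices B, C.2 and D. ∎

Sampling the initial distribution therefore costs $N^{-1}$ in every dimension.

To evaluate $R_M$, call $\nu$ *$\gamma$-regular*, for $\gamma\in[0,d]$, if it gives mass comparable to $r^\gamma$ to each ball of radius $r\le1$ centered in its support. Examples are point masses, uniform laws on smooth compact surfaces, and Cantor measures.

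**Corollary 3 (Explicit rates).** *If $\nu\in L^2$, then $\rho_M\le R_M(\nu)\le\|\nu\|_2^2\rho_M$. If $\nu$ is $\gamma$-regular and $\alpha_\gamma=\beta/(2\beta+d-\gamma)$, then, with constants depending on $\nu$,*

$$R_M(\nu)\asymp\begin{cases}M^{-2\min(\alpha,\alpha_\gamma)},&\alpha_\gamma\ne\alpha,\\ M^{-2\alpha}\log M,&\alpha_\gamma=\alpha.\end{cases}$$

The proof is in Appendix C.3. The planar logarithm in (11) is the case $\gamma=d=2$.

## 4 Application: Elliptic Diffusions

Let $S=[0,1]^d$, and let $z_k=X_{k\Delta t}$ modulo $\mathbb Z^d$, where $\Delta t>0$ is fixed and

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,d\mathbf W_t.$$

The coefficients are periodic and unknown, with $\sigma\sigma^\top\succeq\Lambda^{-1}I$ for a fixed $\Lambda\ge2$. We consider two classes, with norms taken entrywise.

- In $\mathcal D_{\rm Lip}$, the Lipschitz norms of $b$ and $\sigma$ and the $C^2$ norm of the stationary density are at most $\Lambda$. This is the smoothness assumed by Wang and Araki.
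- In $\mathcal D_s$, for non-integer $s>1$, we have $\|\sigma\|_{C^s}\le\Lambda$ and $\|b\|_{C^{s-1}}\le\Lambda$.

Write $\mathcal R_{M,h}(\mathcal D,\nu)=\inf_{\widehat p}\sup_{\mathcal D}\mathbb E\,W_2^2(p_h,\widehat p)$.

**Theorem 4 (Minimax rates for diffusions).** *For suitable $c$ and $B$, we have $\mathcal D_s\subset\mathcal K(s,s+1)$, and $\mathcal D_{\rm Lip}\subset\mathcal K(2,\beta)$ for each $\beta<3$. Fix any $h\ge1$. As $M\to\infty$, with constants that may depend on the class, $\Delta t$, $\nu$ and $h$:*

1. *If $\nu\in L^2$, then $\mathcal R_{M,h}(\mathcal D_s,\nu)\asymp\rho_M$ and*
$$\mathcal R_{M,h}(\mathcal D_{\rm Lip},\nu)\asymp\begin{cases}M^{-1},&d=1,\\ M^{-1}\log M,&d=2,\\ M^{-6/(d+4)},&d\ge3.\end{cases}$$
2. *If $d\ge2$ and $\nu$ is $\gamma$-regular with $\gamma\neq2$, then*
$$\mathcal R_{M,h}(\mathcal D_s,\nu)\asymp M^{-2(s+1)/(2s+d+(2-\gamma)_+)}.$$

*The modal forecast in part 1 and the sequential forecast in part 2 attain these rates with $\sup_h$ inside the expectation. The lower bounds hold among reversible diffusions.*

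The proof is in Appendix E. By part 2, an initial distribution of dimension greater than two can be forecast at the same rate as a smooth one, however large $d$ is.

## 5 Discussion

For non-degenerate dynamics, the $W_2$ forecast risk is set by the smoothness of the kernel and the concentration of the initial distribution. Its order does not grow with the horizon.

Some positivity assumption is necessary to improve on $M^{-1/2}$. Consider independent draws from a mixture of two smooth bumps with separated supports. The mixing weight cannot be resolved below $M^{-1/2}$, and this forces a squared $W_2$ error of the same order (compare Niles-Weed and Berthet, 2022, Theorem 5).

Several questions remain. Our forecasts are tuned to $s$, $\beta$ and $c$, and we have not studied adaptation or numerical performance. We do not treat unbounded state spaces, or kernels too rough for (3). Within $\mathcal D_s$, our bounds differ by a factor $\log M$ when $\gamma=2<d$, and we have no matching lower bound for singular $\nu$ when $d=1$. Neither gap occurs in Theorem 2.

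## Appendix A. Notation and Standing Facts

Put $\lambda=1-c$, $\mathcal F_k=\sigma(z_0,\dots,z_k)$ and $\operatorname{rms}(Y)=(\mathbb EY^2)^{1/2}$. A measure is *centered* if its total mass is zero.

A cell $Q$ of level $l$ contains a ball of radius $\asymp2^{-l}$ and has diameter $\asymp2^{-l}$. Equivalence of norms on polynomials gives (F1) below, and local polynomial approximation gives (F2).

**(F1)** The kernel of $\Pi_l$ is bounded by $C_02^{ld}$ and vanishes between different cells. Hence $\Pi_l$ is bounded in the supremum norm, uniformly in $l$. Also $|Q|^{1/2}\|g\|_{L^2(Q)}\lesssim\|g\|_{L^1(Q)}$ for $g\in V_l$.

**(F2)** For $0<r\le m$, $\|f-\Pi_lf\|_\infty\lesssim2^{-lr}\|f\|_{C^r}$. For integers $0\le k\le m+1$, $\|f-\Pi_lf\|_2\lesssim2^{-lk}\|f\|_{H^k(\mathbb R^d)}$.

**(F3)** The modulus $\omega_\mu$ is subadditive in $\mu$, and $\omega_\mu(t)=\|\mu\|_*\le\|\mu\|_1$ for $t\ge1$. For $u\in L^2$, $\omega_u(t)\le\min(1,t)\|u\|_2$. For a probability measure $\nu$, constant test functions give $\omega_\nu(t)\ge\min(1,t)$. Writing $f=(f-\Pi_if)+\Pi_if$ gives, for every $i\ge0$,

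$$\omega_\mu(t)\lesssim2^{-i\beta}\|\mu\|_1+t\|\Pi_i\mu\|_2.\tag{13}$$

From (5) and (F3),

$$4^{-L(s+1)}\asymp4^{-j\beta}\asymp n^{-2\alpha}\lesssim\rho_n\le R_n(\nu).\tag{14}$$

Since $W_2$ is bounded and $\rho_M\ge1/M$, it suffices to prove the upper bounds for large $M$.

## Appendix B. Auxiliary Lemmas

Throughout this appendix, $p\in\mathcal K(s,\beta)$.

**Lemma 1 (Geometry and mixing).**

(a) *For bounded probability densities $\mu,\mu'$ with $\mu\ge c$, $W_2(\mu,\mu')\lesssim\|\mu-\mu'\|_-$.*

(b) *For every finite signed measure $\mu$ and $l\ge0$, $\|(\mathrm{Id}-\Pi_{l-1})T\mu\|_2\le B2^{-ls}\|\mu\|_*$.*

(c) *For centered $\mu$ and $i\ge1$, $\|T^i\mu\|_\infty\lesssim\lambda^i\|\mu\|_1$. For centered $u\in L^2$ and $i\ge0$,*
$$\|T^iu\|_2\lesssim\lambda^i\|u\|_2,\qquad\|T^iu\|_-\lesssim\lambda^i\|u\|_-.$$

*Proof.* (a) Let $\|\nabla f\|_2\le1$. After subtracting its mean, extend $f$ from $S$ to $\mathbb R^d$ with $\|f\|_{H^1}\lesssim1$. Write $f=\sum_{i\ge0}f_i$ by restricting its Fourier transform to the unit ball and to dyadic annuli. Then $\sum_i4^i\|f_i\|_{L^2(\mathbb R^d)}^2\lesssim1$. By (F2) with $k=0$ and $k=2$,

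$$2^l\|D_lf\|_2\lesssim\sum_i2^{-|l-i|}\,2^i\|f_i\|_{L^2(\mathbb R^d)}.$$

Hence $\sum_l4^l\|D_lf\|_2^2\lesssim1$. Cauchy–Schwarz and (1) give the claim.

(b) This is the dual form of (H2).

(c) For centered $\mu$, $T\mu=\int(p(x,\cdot)-c)\,\mu(dx)$, so $\|T\mu\|_1\le\lambda\|\mu\|_1$. Together with $\|T\mu\|_\infty\le\|\mu\|_1/c$, this proves the first two bounds. Since $\beta>1$, (F2) and Cauchy–Schwarz give $\|u\|_*\lesssim\|u\|_-$. Part (b) with $l=0$ then gives $\|Tu\|_2\lesssim\|u\|_-$. The last bound follows because $\|\cdot\|_-\le\|\cdot\|_2$. ∎

The contraction in (c) also shows that there is a unique stationary density $\pi$, with $c\le\pi\le1/c$.

**Lemma 2 (Dual form of the modulus).** *For every finite signed measure $\mu$, $t>0$ and $j\ge0$,*

$$\min_{g\in V_j}\big\{\|\mu-g\|_*+t\|g\|_2+2^{-j\beta}\|g\|_1\big\}\lesssim\omega_\mu(t)+2^{-j\beta}\|\mu\|_1.$$

*Proof.* Assume $\mu\ne0$, and call the right-hand side $e$. The unit ball of $C^\beta$ is convex and compact in the supremum norm. By Sion's minimax theorem,

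$$\inf_{g\in L^2}\{\|\mu-g\|_*+t\|g\|_2\}=\sup_{\|f\|_{C^\beta}\le1}\ \inf_{g\in L^2}\{\langle\mu-g,f\rangle+t\|g\|_2\}=\omega_\mu(t).$$

Choose $\bar g\in L^2$ with $\|\mu-\bar g\|_*+t\|\bar g\|_2\le e$. We smooth it to control its $L^1$ norm.

Let $\chi\ge0$ be a nonzero smooth function supported in the interior of $S$. Let $(P_i)$ be an $L^2(\chi)$-orthonormal basis of the polynomials of degree at most $m$. The kernel $\mathsf k(x,y)=\chi(y)\sum_iP_i(x)P_i(y)$ reproduces these polynomials. With $\delta=2^{-j-1}$, put

$$Uf(x)=\int\mathsf k(x,y)\,f\big(x+\delta(y-x)\big)\,dy,$$

which is well defined because $S$ is convex. By Minkowski's inequality, $U$ is bounded on $L^2$, $L^\infty$ and $C^\beta$, uniformly in $\delta\le1/2$. Moreover,

$$\|Uf-f\|_\infty\lesssim\delta^\beta\|f\|_{C^\beta},\qquad\|Uf\|_{C^\beta}\lesssim\delta^{-\beta}\|f\|_\infty.$$

The first bound follows from Taylor expansion at $x$. For the second, $U$ has the smooth kernel $\delta^{-d}\mathsf k(x,x+(y-x)/\delta)$, supported in $|y-x|\lesssim\delta$, and each derivative in $x$ costs $O(\delta^{-1})$.

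For bounded $f$ it follows that

$$|\langle\bar g,Uf\rangle|\le\|\mu\|_1\|Uf\|_\infty+\|\mu-\bar g\|_*\|Uf\|_{C^\beta}\lesssim\delta^{-\beta}e\,\|f\|_\infty.\tag{15}$$

Take $g=\Pi_jU^*\bar g$. Then $t\|g\|_2\lesssim e$, and $\|g\|_1\lesssim\delta^{-\beta}e$ by (15) and (F1). Finally, for $\|f\|_{C^\beta}\le1$,

$$\langle\mu-g,f\rangle=\langle\mu,f-Uf\rangle+\langle\mu-\bar g,Uf\rangle+\langle\bar g,U(f-\Pi_jf)\rangle.$$

Each term is $O(e)$, the last by (15) and (F2). ∎

**Lemma 3 (Predictable weights).** *Let $g\in V_j$ be deterministic, let $w_k=w_k(g)$, and put $\Gamma=\sum_{k=1}^nw_k\delta_{z_k}$. For any starting point $z_0$,*

$$\mathbb E\sum_kw_k^2\lesssim\frac{\|g\|_2^2}{n},\qquad\operatorname{rms}\|g-\Gamma\|_*\lesssim2^{-j\beta}\|g\|_1+\frac{\|g\|_2}{\sqrt n}.$$

*Proof.* Put $a_k=n-k+n_0$. The choice of $n_0$ ensures $\eta_k\|\Pi_j\delta_x\|_2^2\le1$. Expanding the square in (7) therefore gives, for each cell $Q$ of level $j$,

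$$\|r_k\|_{L^2(Q)}^2\le\|r_{k-1}\|_{L^2(Q)}^2-\eta_k\,r_{k-1}(z_k)^2\,\mathbf 1\{z_k\in Q\}.$$

By (H1), the conditional expectation of the right side given $\mathcal F_{k-1}$ is at most $(1-\theta/a_k)\|r_{k-1}\|_{L^2(Q)}^2$. Bernoulli's inequality gives $1-\theta/a_k\le(a_k/a_{k-1})^\theta$. Hence

$$\mathbb E\|r_k\|_{L^2(Q)}^2\le(a_k/a_0)^\theta\|g\|_{L^2(Q)}^2.$$

Sum over cells, using Minkowski's inequality and (F1) for the $L^1$ norm:

$$\operatorname{rms}\|r_k\|_q\lesssim(a_k/a_0)^{\theta/2}\|g\|_q,\qquad q=1,2.\tag{16}$$

Since $\theta\ge2$ and $a_{k-1}\le2a_k$, we have $\eta_k(a_{k-1}/a_0)^{\theta/2}\lesssim1/n$. Thus

$$\mathbb Ew_k^2\le c^{-1}\eta_k^2\,\mathbb E\|r_{k-1}\|_2^2\lesssim\|g\|_2^2/n^2,$$

which proves the first claim.

Similarly, $\mathbb E[|w_k|\mid\mathcal F_{k-1}]\le c^{-1}\eta_k\|r_{k-1}\|_1$ has root mean square $O(\|g\|_1/n)$. Splitting $\sum|w_k|$ into these conditional means and a martingale gives

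$$\operatorname{rms}\Big(\sum_k|w_k|\Big)\lesssim\|g\|_1+\|g\|_2/\sqrt n.$$

Finally, $r_n=g-\Pi_j\Gamma$, so (F2) gives $\|g-\Gamma\|_*\lesssim\|r_n\|_1+2^{-j\beta}\sum|w_k|$. Since $n_0\lesssim n^{d\alpha/\beta}$, the choice of $\theta$ gives $(a_n/a_0)^{\theta/2}\lesssim n^{-\alpha}\asymp2^{-j\beta}$. Now (16) proves the second claim. ∎

**Lemma 4 (One-step error).** *For any starting point, any probability measure $\nu$ and any $u\in L^2$,*

$$\begin{gathered}\mathbb E\|\widehat T_n\nu-T\nu\|_-^2\lesssim R_n(\nu),\qquad\mathbb E\|\widehat T_nu-Tu\|_-^2\lesssim\rho_n\|u\|_2^2,\\ \mathbb E\|\widehat T_nu-Tu\|_2^2\lesssim n^{-2s/(2s+d)}\|u\|_2^2.\end{gathered}$$

*Proof.* Write $t_l=t_l(n)$. We show that, for every finite signed measure $\mu$ and every $l$,

$$\operatorname{rms}\|D_l(\widehat T_n\mu-T\mu)\|_2\lesssim2^{-ls}\big(\omega_\mu(t_l)+n^{-\alpha}\|\mu\|_1\big).\tag{17}$$

The constant in (9) removes the mean of the error. It affects only level $0$ and cannot increase the norm there, so we ignore it. For $l>L$, (17) follows from Lemma 1(b) and (F3).

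For $l\le L$, let $w_k$ and $\Gamma$ be built from $g_l$. The error at level $l$ is

$$\sum_kw_k\,D_l\big(\delta_{z_{k+1}}-p(z_k,\cdot)\big)+D_lT(\Gamma-\mu).$$

The sum is a martingale because $w_k$ is $\mathcal F_k$-measurable. By Lemma 3, its mean squared norm is at most

$$C_02^{ld}\,\mathbb E\sum_kw_k^2\lesssim4^{-ls}t_l^2\|g_l\|_2^2.$$

By Lemma 1(b), the second term has norm at most $B2^{-ls}(\|\mu-g_l\|_*+\|g_l-\Gamma\|_*)$. Lemma 3 and $n^{-1/2}\le t_l$ now bound the left side of (17) by a constant times $2^{-ls}$ times the minimum of (8). Lemma 2 gives (17).

The three claims follow by squaring (17) and summing over $l$, with weights $4^{-l}$ or $1$, using (F3) and (14). ∎

## Appendix C. Forecast Error in $W_2$

### C.1 Proof of Theorem 1

Put $\tau=C_1(J\log M/n)^{1/2}$ with $C_1$ large. We have $J\asymp n^{d\alpha/\beta}$. The lower bound on $\beta$ is equivalent to $\alpha+d\alpha/\beta<1$, and the upper bound gives $j\ge L$. Hence

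$$\tau^2\lesssim n^{-\alpha}\lesssim2^{-Ls}\lesssim\tau.\tag{18}$$

**Step 1 (concentration).** Let $G_*=\int\Psi\Psi^\top\pi$, whose spectrum lies in $[c,1/c]$. Identifying $V_j$ with $\mathbb R^J$, put

$$\zeta_k=\Pi_L\big(\delta_{z_{k+1}}-p(z_k,\cdot)\big),\qquad Z=\frac1n\sum_{k=1}^n\zeta_k\Psi(z_k)^\top.$$

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). It concerns $J\times J$ martingale differences with $\|Y_k\|\le R$. The probability that $\|\sum Y_k\|\ge x$, while the sums of the conditional expectations of $Y_kY_k^\top$ and $Y_k^\top Y_k$ both have norm at most $v$, is at most $2J\exp\{-x^2/(2v+2Rx/3)\}$.

Let $F=\Psi\Psi^\top$ and $\widetilde F=\sum_{i\ge0}(K^iF-G_*)$. For $i\ge1$,

$$\|K^iF(x)-G_*\|\le\|T^i\delta_x-\pi\|_\infty\lesssim\lambda^i.$$

So $K\widetilde F$ and $\widetilde F-F$ are bounded in operator norm. Since $F-G_*=\widetilde F-K\widetilde F$,

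$$n(G-G_*)=\sum_{k=1}^n\big(\widetilde F(z_k)-K\widetilde F(z_{k-1})\big)+O(1).$$

The summands are martingale differences. Since $F^2=|\Psi|^2F$ and $|\Psi|^2\lesssim J$, (H1) allows $R\asymp J$ and $v\asymp nJ$.

For $nZ$, condition the $k$-th summand on $\mathcal F_k$. We have $|\zeta_k|^2\lesssim J$ and $\mathbb E[\zeta_k\zeta_k^\top\mid\mathcal F_k]\preceq I/c$. So again $R\asymp J$, and the two variance sums have norms $O(nJ)$ and $O(nJ\|G\|)$.

As $J\log M=o(n)$, the event $\Omega=\{\|G-G_*\|\le\tau,\ \|Z\|\le\tau\}$ has probability at least $1-1/M$. Its complement contributes $O(1/M)$ to the risk. On $\Omega$, for large $M$, we have $\|G^{-1}\|\le2/c$ and $\|G^{-1}-G_*^{-1}\|\lesssim\tau$.

**Step 2 (one-step error).** Work on $\Omega$. For $u\in L^2$, put $w_k=(G^{-1}\Pi_ju)(z_k)/n$ and $\Gamma=\sum w_k\delta_{z_k}$. Then $\Pi_j\Gamma=\Pi_ju$, and

$$\Big(\sum|w_k|\Big)^2\le n\sum w_k^2=\langle\Pi_ju,G^{-1}\Pi_ju\rangle\lesssim\|u\|_2^2.$$

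By (F2), $\|\Gamma-u\|_*\lesssim n^{-\alpha}\|u\|_2$.

Since $\widehat Ku=\Pi_L\sum w_k\delta_{z_{k+1}}$ and $\sum w_k=\int u$, the operator $E=\widehat K-T$ takes centered values. It satisfies

$$Eu=ZG^{-1}\Pi_ju+\Pi_LT(\Gamma-u)-(\mathrm{Id}-\Pi_L)Tu.$$

Let $E_1=ZG_*^{-1}\Pi_j$. Lemma 1(b), (14) and (18) give, for all $u$,

$$\|Eu\|_2\lesssim\tau\|u\|_2,\qquad\|(E-E_1)u\|_-\lesssim n^{-\alpha}\|u\|_2.\tag{19}$$

For deterministic $u$, and without restricting to $\Omega$, $E_1u$ is a martingale sum. By (F1) and (H1),

$$\mathbb E\|E_1u\|_-^2\lesssim\sum_{l\le L}\frac{2^{l(d-2)}}{n}\|u\|_2^2\le\rho_n\|u\|_2^2.\tag{20}$$

**Step 3 (all horizons).** Put $\widetilde p_h=\widehat K^h\nu$ and $p_0=\nu$. Then

$$\widetilde p_h-p_h=\sum_{i=0}^{h-1}T^{h-1-i}E\widetilde p_i.$$

On $\Omega$, Lemma 1(c) and (19) give $\|\widetilde p_h-p_h\|_2\lesssim\tau\max_{i<h}\|\widetilde p_i\|_2$. Since $\|p_i\|_2\lesssim\|\nu\|_2$ and $\tau\to0$, induction yields $\sup_h\|\widetilde p_h-p_h\|_2\lesssim\tau\|\nu\|_2$.

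Now write $E\widetilde p_i=E_1p_i+(E-E_1)p_i+E(\widetilde p_i-p_i)$ and use the same identity in the weaker norm:

$$\sup_h\|\widetilde p_h-p_h\|_-\lesssim\sup_i\|E_1p_i\|_-+(n^{-\alpha}+\tau^2)\|\nu\|_2.$$

The last supremum is at most $\|E_1\nu\|_-+\sum_i\|E_1(p_{i+1}-p_i)\|_-$. Since $\|p_{i+1}-p_i\|_2\lesssim\lambda^i\|\nu\|_2$, (20) bounds its root mean square by $O(\rho_n^{1/2}\|\nu\|_2)$. Apply $\mathsf P$, Lemma 1(a), (14) and (18) to finish. ∎

### C.2 Upper Bounds in Theorem 2

Put $u_1=p_1$ and $u_i=p_i-p_{i-1}$ for $i\ge2$, so that $\|u_i\|_2\lesssim\lambda^i$. For $2\le i\le H$, let

$$\xi_i=\widehat T^{(i)}\widehat u_{i-1}-T\widehat u_{i-1}.$$

Each $\xi_i$ is centered, as is $\widehat u_i$ for $i\ge2$. The input $\widehat u_{i-1}$ is determined by the trajectory up to the starting point of block $i$. By the Markov property, Lemma 4 applies conditionally on this past.

**Step 1 (decay of the estimated increments).** Fix $\lambda<\lambda_1<\lambda_2<1$. On centered functions put $\|u\|_T=\sum_{i\ge0}\lambda_1^{-i}\|T^iu\|_2$. By Lemma 1(c), this norm is equivalent to $\|\cdot\|_2$, and $\|Tu\|_T\le\lambda_1\|u\|_T$. For $i\ge3$, Lemma 4 gives

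$$\operatorname{rms}\|\widehat u_i\|_T\le\big(\lambda_1+Cn_H^{-s/(2s+d)}\big)\operatorname{rms}\|\widehat u_{i-1}\|_T.$$

The factor is at most $\lambda_2$ for large $M$, because $n_H\to\infty$. Also $\|\widehat u_1\|_2\le1/c$, so $\operatorname{rms}\|\widehat u_2\|_2\lesssim1$. Hence $\operatorname{rms}\|\widehat u_i\|_2\lesssim\lambda_2^i$. Since $\rho_{n_i}\le(M/n_i)\rho_M\lesssim i^2\rho_M$, Lemma 4 gives

$$\operatorname{rms}\|\xi_i\|_-\lesssim i\lambda_2^i\,\rho_M^{1/2}.$$

**Step 2 (summing the errors).** The errors $e_i=\widehat u_i-u_i$ are centered. They satisfy

$$e_2=(T-\mathrm{Id})e_1+\xi_2,\qquad e_i=Te_{i-1}+\xi_i\quad(i\ge3).$$

By Lemma 1(c),

$$\sup_h\|\widehat p_h^{\,\rm seq}-p_h\|_-\le\sum_{i\le H}\|e_i\|_-+\sum_{i>H}\|u_i\|_-\lesssim\|e_1\|_-+\sum_{i=2}^H\|\xi_i\|_-+\lambda^H.$$

Here $\lambda^H\le1/M$. Moreover $\mathbb E\|e_1\|_-^2\lesssim R_{n_1}(\nu)\lesssim R_M(\nu)$, since $\omega_\nu(at)\le a\,\omega_\nu(t)$ for $a\ge1$. Step 1, (14) and Lemma 1(a) prove the upper bound in part 1.

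**Step 3 (sampled initial distribution).** Let $\nu_N$ be the empirical measure. Conditionally on it, the risk for the targets $T^h\nu_N$ is $O(R_M(\nu_N))$. By Lemma 1 and (H1),

$$\mathbb E\sup_hW_2^2(T^h\nu_N,T^h\nu)\lesssim\mathbb E\|T(\nu_N-\nu)\|_2^2\lesssim1/N.$$

It remains to bound $\mathbb ER_M(\nu_N)$. For $t\le1$, apply (13) with $2^{id}\asymp t^{-2}$. Since $\mathbb E\|\Pi_i(\nu_N-\nu)\|_2^2\le C_02^{id}/N$,

$$\mathbb E\,\omega_{\nu_N-\nu}(t)^2\lesssim t^{4\beta/d}+1/N.$$

The terms $4^{-l(s+1)}t_l(M)^{4\beta/d}$ increase geometrically in $l$, because $\beta>d\alpha$. Their sum over $l\le L=L(M)$ is therefore $O(4^{-L(s+1)})$, as is the contribution of the levels $l>L$ to $R_M(\nu_N)$. Subadditivity and (14) give $\mathbb ER_M(\nu_N)\lesssim R_M(\nu)+1/N$. ∎

### C.3 Proof of Corollary 3

The first claim follows from (F3). For the second, let $t\le1$ and define $\delta$ by $t=\delta^{\beta+(d-\gamma)/2}$. By (F1),

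$$\|\Pi_i\nu\|_2^2\lesssim2^{id}\max_Q\nu(Q)\lesssim2^{i(d-\gamma)}.$$

Then (13) with $2^{-i}\asymp\delta$ gives $\omega_\nu(t)\lesssim\delta^\beta$.

Conversely, take a maximal $\delta$-separated set $(x_k)$ in the support of $\nu$. It has $O(\delta^{-\gamma})$ points. Let $\chi\ge0$ be smooth, equal to one on the unit ball and zero outside the ball of radius two, and put

$$f=\delta^\beta\sum_k\chi\big((\cdot-x_k)/\delta\big).\tag{21}$$

The supports have bounded overlap, so $\|f\|_{C^\beta}\lesssim1$ and $\|f\|_2\lesssim t$. Also $\langle\nu,f\rangle\ge\delta^\beta$. Hence $\omega_\nu(t)\asymp\delta^\beta=t^{2\alpha_\gamma}$.

The terms of $R_M(\nu)$ with $l\le L(M)$ are thus comparable to a geometric sequence running from $M^{-2\alpha_\gamma}$ to $M^{-2\alpha}$. It is constant exactly when $\alpha_\gamma=\alpha$. The remaining terms sum to $\asymp M^{-2\alpha}$. ∎

## Appendix D. Minimax Lower Bound

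For each cell of level $l$, let $y_{lk}$, $k=1,\dots,2^{ld}$, be the center of its inner ball. Fix a smooth $\varphi$ with $\|\partial_1\varphi\|_{L^2(\mathbb R^d)}=1$, supported in a ball so small that each

$$\varphi_{lk}=2^{ld/2}\varphi\big(2^l(\cdot-y_{lk})\big)$$

is supported in the interior of its cell. Put $\psi_{lk}=2^{-l}\partial_1\varphi_{lk}$. These functions are centered, and orthonormal for each fixed $l$.

If $p,p'$ satisfy (H1), the laws $\mathbb P,\mathbb P'$ of their stationary trajectories satisfy

$$\mathrm{KL}(\mathbb P,\mathbb P')\le\log(c^{-2})+c^{-2}M\|p-p'\|_{L^2(S\times S)}^2,\qquad\int\min(d\mathbb P,d\mathbb P')\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.\tag{22}$$

The first bound is the chain rule combined with $\mathrm{KL}\le\chi^2$. The second is Lemma 2.6 of Tsybakov (2009).

**Lemma 5 (Assouad's method for $W_2$).** *Let $I$ be a finite set of levels, and let $\epsilon=(\epsilon_{lk})_{l\in I,k}$ range over all sign vectors. Let $p^\epsilon$ satisfy (H1), and let $\mu^\epsilon\le1/c$ be probability densities. Suppose that, whenever $\epsilon,\epsilon'$ differ only at $(l,k)$,*

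$$\|p^\epsilon-p^{\epsilon'}\|_{L^2(S\times S)}^2\lesssim1/M,\qquad|\langle\mu^\epsilon-\mu^{\epsilon'},\psi_{lk}\rangle|\ge a_l.$$

*Then every estimator $\widehat\mu$ satisfies $\max_\epsilon\mathbb E_\epsilon W_2^2(\widehat\mu,\mu^\epsilon)\gtrsim\sum_{l\in I}2^{l(d-2)}a_l^2$.*

*Proof.* Replacing $\widehat\mu$ by the nearest $\mu^\epsilon$ at most doubles the error, so we may assume $\widehat\mu\le1/c$.

Let $F_l=2^{-l}\sum_kx_{lk}\psi_{lk}$ for real coefficients $x_{lk}$. For $i\le l$,

$$|\langle\nabla F_l,\nabla F_i\rangle|\le\|F_l\|_2\|\Delta F_i\|_2\lesssim2^{i-l}|x_{l\cdot}||x_{i\cdot}|.$$

Hence $\|\nabla\sum_lF_l\|_2\lesssim|x|$, and (2) yields

$$W_2^2(\widehat\mu,\mu^\epsilon)\gtrsim\sum_{l\in I}\sum_k4^{-l}\langle\widehat\mu-\mu^\epsilon,\psi_{lk}\rangle^2.$$

Take expectations and average over $\epsilon$. For each $(l,k)$, pair the sign vectors that differ only there. Within a pair, the two expected squares sum to at least $\frac12a_l^2\int\min(d\mathbb P_\epsilon,d\mathbb P_{\epsilon'})$, which is $\gtrsim a_l^2$ by (22). Summing over $(l,k)$ proves the lemma. ∎

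*Proof of the lower bound in Theorem 2.* Let $I=\{0,\dots,L(M)+1\}$, and let $f_l$ attain the supremum defining $\omega_\nu(t_l(M))$. For a small constant $\kappa>0$, put

$$F_l^\epsilon=2^{-l(s+d/2)}\sum_k\epsilon_{lk}\psi_{lk},\qquad p^\epsilon(x,y)=1+\kappa\sum_{l\in I}f_l(x)F_l^\epsilon(y).$$

Each $F_l^\epsilon$ is centered with $\|F_l^\epsilon\|_\infty\lesssim2^{-ls}$. So $p^\epsilon$ is a transition density with values in $[1/2,3/2]$ for small $\kappa$. By (F2), for every $i\ge0$,

$$\sum_l\|(\mathrm{Id}-\Pi_{i-1})F_l^\epsilon\|_2\lesssim\sum_l2^{-ls}\min\{1,2^{(l-i)(m+1)}\}\lesssim2^{-is}.$$

Since $\|f_l\|_{C^\beta}\le1$, (H2) holds with constant $1+O(\kappa)\le B$. Thus $p^\epsilon\in\mathcal K(s,\beta)$, with $\kappa$ independent of $\nu$ and $M$.

Changing the sign at $(l,k)$ changes $p^\epsilon$ in $L^2$ by $2\kappa2^{-l(s+d/2)}\|f_l\|_2\le2\kappa M^{-1/2}$. It changes the one-step law $\mu^\epsilon=\int p^\epsilon(x,\cdot)\,\nu(dx)$ by $\pm a_l\psi_{lk}$, where

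$$a_l=2\kappa\,2^{-l(s+d/2)}\,\omega_\nu(t_l(M)).$$

Lemma 5 gives a lower bound of order $\sum_{l\in I}4^{-l(s+1)}\omega_\nu(t_l(M))^2$. Since $\omega_\nu(t)=1$ for $t\ge1$, the omitted terms of $R_M(\nu)$ sum to less than the last included term. ∎

## Appendix E. Proof of Theorem 4

### E.1 Upper Bounds

Let $a=\frac12\sigma\sigma^\top$ and $\tilde b=b-\operatorname{div}a$, which is bounded in both classes. On the torus, the generator and its adjoint are

$$\mathcal Lu=\operatorname{div}(a\nabla u)+\tilde b\cdot\nabla u,\qquad\mathcal L^*v=\operatorname{div}(a\nabla v-\tilde bv).$$

A uniformly parabolic operator in divergence form with bounded coefficients has a fundamental solution with two-sided Gaussian bounds on bounded time intervals. The constants depend only on the dimension, the ellipticity, the coefficient bounds and the interval (Aronson, 1968). Summing these bounds over $\mathbb Z^d$ gives (H1). It also shows that $P_t=e^{t\mathcal L}$ and $P_t^*$ map $L^2$ boundedly to $L^\infty$ for fixed $t>0$.

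The form of $\mathcal L$ is sectorial, uniformly over the class. Hence $P_t$ is analytic on $L^2$, and $\|\mathcal L^kP_t\|_{2\to2}\le C_{k,t}$. Take $t=\Delta t/2$ and $\|f\|_2\le1$, and set

$$u_k=\mathcal L^kP_tf,\qquad v_k=(\mathcal L^*)^kP_t^*f.$$

Writing $\mathcal L^kP_t=P_{t/2}\mathcal L^kP_{t/2}$, and likewise for the adjoint, gives $\|u_k\|_\infty+\|v_k\|_\infty\le C_k$. Also $\mathcal Lu_k=u_{k+1}$ and $\mathcal L^*v_k=v_{k+1}$.

We use three interior estimates (Gilbarg and Trudinger, 2001, Sections 8.11, 6.4 and 8.3). Let $w$ be a periodic weak solution of $\operatorname{div}(a\nabla w+b_1w)+b_2\cdot\nabla w=g$, with $a$ uniformly elliptic and $b_2$ bounded.

- (E1) If $a,b_1\in C^r$ with $0<r<1$, then $\|w\|_{C^{1+r}}\lesssim\|w\|_\infty+\|g\|_\infty$.
- (E2) If the equation has a non-divergence form with coefficients in $C^r$, for non-integer $r>0$, then $\|w\|_{C^{2+r}}\lesssim\|w\|_\infty+\|g\|_{C^r}$.
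- (E3) If $a$ is Lipschitz and $b_1=0$, then $\|w\|_{H^2}\lesssim\|w\|_2+\|g\|_2$.

Apply (E1) to the $u_k$, and then (E2) finitely many times. This bounds $u_0$ in $C^{s+1}$ for $\mathcal D_s$, and in each $C^\beta$, $\beta<3$, for $\mathcal D_{\rm Lip}$.

For $\mathcal D_s$, the same argument bounds $v_0$ in $C^s$. If $s<2$, (E1) suffices. If $s>2$, the non-divergence form of $\mathcal L^*$ has coefficients in $C^{s-2}$.

For $\mathcal D_{\rm Lip}$, write $v_0=\pi q$. The bounded field $a\nabla\pi-\tilde b\pi$ is divergence free by stationarity, so

$$\operatorname{div}(\pi a\nabla q)+(a\nabla\pi-\tilde b\pi)\cdot\nabla q=v_1.$$

By (E3), $q$ is bounded in $H^2$. So is $v_0$, since $\|\pi\|_{C^2}\le\Lambda$.

In both cases (F2) gives $\|(\mathrm{Id}-\Pi_{l-1})P_t^*\|_{2\to2}\lesssim2^{-ls}$, with $s=2$ for $\mathcal D_{\rm Lip}$. Take adjoints and compose with the bounded map $P_t:L^2\to C^\beta$. Since $K=P_tP_t$, this proves (H2).

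The upper bounds in part 1 follow from Theorem 1, taking $\beta\in(3d/(d+1),3)$ for $\mathcal D_{\rm Lip}$. Those in part 2 follow from Theorem 2 and Corollary 3, because $\alpha_\gamma=(s+1)/(2s+d+2-\gamma)$ when $\beta=s+1$.

### E.2 Lower Bounds

Set $s=2$ for $\mathcal D_{\rm Lip}$. Let $\Phi=\mathrm{Id}+v$, where $v$ is smooth and periodic with small $C^{s+1}$ norm. Then $\Phi$ is a diffeomorphism of the torus.

By Itô's formula, the image of Brownian motion under $\Phi^{-1}$ is a diffusion with $\sigma=(D\Phi)^{-1}$ and $b=\frac12(\Delta\Phi^{-1})\circ\Phi$. It is reversible, with stationary density $\pi=\det D\Phi$, and it belongs to the class. Let $\mathsf g_h$ be the periodic heat kernel at time $h\Delta t$, which is smooth and positive. Then

$$p(x,y)=\pi(y)\,\mathsf g_1\big(\Phi(y)-\Phi(x)\big),\qquad p_h=\pi q,\qquad q(y)=\int\mathsf g_h\big(\Phi(y)-\Phi(x)\big)\,\nu(dx).$$

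For two such diffusions,

$$\|p-p'\|_{L^2(S\times S)}\lesssim\|\pi-\pi'\|_2+\|v-v'\|_2,\qquad\|q-q'\|_\infty\lesssim\|v-v'\|_\infty.\tag{23}$$

**Step 1 (the bound $\rho_M$, for every $\nu$).** Let $I=\{l_0,\dots,L(M)\}$, with $l_0$ a large constant. With $\mathbf e_i$ the coordinate vectors, put

$$v^\epsilon=\frac{\kappa}{\sqrt M}\sum_{l\in I}\sum_k\epsilon_{lk}2^{-l}\varphi_{lk}\,\mathbf e_1,\qquad\text{so that}\qquad\pi^\epsilon=1+\frac\kappa{\sqrt M}\sum_{l\in I}\sum_k\epsilon_{lk}\psi_{lk}.$$

Then $\|v^\epsilon\|_{C^{s+1}}\lesssim\kappa\sum_{l\in I}t_l(M)\lesssim\kappa$, so these diffusions belong to the class for small $\kappa$.

Suppose two sign vectors differ only at $(l,k)$. By (23), their kernels differ by $O(M^{-1/2})$ in $L^2$. Since $\|\psi_{lk}\|_1\|\varphi_{lk}\|_\infty\lesssim1$,

$$|\langle\pi q-\pi'q',\psi_{lk}\rangle|\ge\frac{2\kappa}{\sqrt M}\int q\,\psi_{lk}^2-C\|\psi_{lk}\|_1\|q-q'\|_\infty\ge\frac{\kappa}{\sqrt M}\big(2\min\mathsf g_h-C'2^{-l}\big).$$

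This is $\gtrsim M^{-1/2}$ when $l_0$ is large. Lemma 5 gives a lower bound of order $M^{-1}\sum_{l\in I}2^{l(d-2)}\asymp\rho_M$. This proves part 1, and part 2 for $\gamma>2$.

**Step 2 (the case $\gamma<2\le d$).** We use a map $\Phi$ that preserves volume to first order. Put $\beta=s+1$ and $t=M^{-1/2}$, and define $\delta$ as in Appendix C.3. Since $\gamma<d$, we have $t=o(\delta^\beta)$.

Let $f$ be the periodization of (21). It still satisfies $\|f\|_{C^\beta}\lesssim1$, $\|f\|_2\lesssim t$ and $\langle\nu,f\rangle\ge\delta^\beta$. Let $F$ be the centered periodic solution of $\Delta F=f-\int f$. Since $\beta$ is not an integer,

$$\|F\|_{C^{\beta+2}}\lesssim1,\qquad\|F\|_{H^2}\lesssim t,\qquad\langle\nu,\Delta F\rangle\gtrsim\delta^\beta.$$

Choose $i$ with $\langle\nu,\partial_i^2F\rangle\gtrsim\delta^\beta$, and any $k\ne i$. For one of the functions $\chi(x)=\cos(2\pi x_k)$ and $\chi(x)=\sin(2\pi x_k)$, we have $\langle\nu,\chi^2\partial_i^2F\rangle\gtrsim\delta^\beta$. Define

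$$V=\partial_i(\chi\,\partial_iF)\,\mathbf e_k-\partial_k(\chi\,\partial_iF)\,\mathbf e_i,\qquad\Phi=\mathrm{Id}+\kappa V.$$

Then $\operatorname{div}V=0$, $\|V\|_{C^\beta}\lesssim1$ and $\|V\|_2\lesssim t$.

We first compare the kernel with that of Brownian motion. Since $V$ is divergence free, $|\det D\Phi-1|\lesssim|DV|^2$. For a periodic function $w$ and a partial derivative $\partial$,

$$\int(\partial w)^4=-3\int w\,(\partial w)^2\,\partial^2w,\qquad\text{so}\qquad\|\partial w\|_4^2\le3\|w\|_2\|\partial^2w\|_\infty.$$

As $\beta>2$, it follows that $\|\det D\Phi-1\|_2\lesssim t$. By (23) and (22), the two trajectory laws have bounded Kullback–Leibler divergence.

We next compare the forecasts. Let $u$ be the centered periodic function with $\nabla u=\chi\mathbf e_k$. It is 1-Lipschitz, and $\mathsf g_h*u=\vartheta u$ for a constant $\vartheta>0$ depending on $h\Delta t$. Start the perturbed diffusion from $\nu$. Since $\Phi(X)$ is a Brownian motion,

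$$\langle p_h,u\circ\Phi\rangle=\vartheta\langle\nu,u\circ\Phi\rangle.$$

Also $\langle p_h,u\circ\Phi-u\rangle=O(t)$, because $p_h$ is bounded. Let $p_h^0$ be the Brownian forecast. Taylor expansion gives

$$\langle p_h-p_h^0,u\rangle=\vartheta\kappa\langle\nu,\chi^2\partial_i^2F\rangle+O\big(\kappa^2\langle\nu,|V|^2\rangle\big)+O(t).$$

The function $|V|^2$ has $C^\beta$ norm $O(1)$ and $L^2$ norm $O(t)$. Hence $\langle\nu,|V|^2\rangle\lesssim\omega_\nu(t)\lesssim\delta^\beta$. For small fixed $\kappa$ and large $M$,

$$W_2(p_h,p_h^0)\ge\langle p_h-p_h^0,u\rangle\gtrsim\delta^\beta.$$

By the triangle inequality and (22), every forecast has risk $\gtrsim\delta^{2\beta}=M^{-2(s+1)/(2s+d+2-\gamma)}$ under one of the two diffusions. ∎
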